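\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\title{Merging Off-Policy Gradient Estimations under Gaussian Actuator Noise: The Statistical Cost of Policy Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy algorithms estimate the gradient of one policy from trajectories collected by others. We determine what this deviation costs in discounted \emph{Markov decision processes} with bounded rewards, arbitrary state spaces and arbitrary dynamics, assuming that every action is perturbed by unobserved Gaussian \emph{actuator noise} of known scale $\nu>0$. Suppose that $n$ trajectories were collected with Gaussian exploration noise of scale $\sigma$ around known policies within distance $\Delta$ of the target. For the target policy smoothed at scale $\sigma$, the minimax gradient error is $n^{-\alpha}$ up to logarithmic factors, where
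\[
\frac{\sinh((1-\alpha)\Omega)}{\sinh(\alpha\Omega)}=\max\Big\{1,\frac{\Delta^2}{2\sigma^2\log(1/\gamma)}\Big\},\qquad \cosh\Omega=1+\frac{\nu^2}{\sigma^2}.
\]
The rate is attained without a critic or a model, by merging importance sampling estimations with complex coefficients. As $\sigma\to0$, the sample complexity exponent $1/\alpha$ grows like $\log(1/\sigma)$, whereas critic-free nonnegative reweighting needs an exponent of order at least $1/\sigma^2$. For the unsmoothed deterministic policy gradient, we determine the sample complexity exponent up to an additive error that vanishes as $\sigma\to0$.
\end{abstract}

\section{Introduction}

Algorithms such as DDPG \cite{ddpg} and TD3 \cite{td3} train a policy $\pi_\theta$ along estimated \emph{deterministic policy gradients} (DPGs) \cite{silver}. Their data come from an \emph{experience replay buffer} (ERB), which earlier policies filled while exploring with Gaussian noise of a small scale $\sigma$. During training, the distance $\Delta$ between $\pi_\theta$ and those policies can become much larger than $\sigma$.

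Chen \cite{chen} proposed to compute several off-policy DPG estimations with different bias-variance tradeoffs and to merge them. His bias bounds contain a term proportional to $\Delta$, which motivates a \emph{policy consolidation} regularizer that keeps $\Delta$ small. That term does not shrink as the ERB grows. Importance sampling removes the effect of the deviation, but over $T$ steps its weights can have second moment $\exp(T\Delta^2/\sigma^2)$. Two questions therefore remain. (Q1) How accurately can any method estimate the gradient from an ERB at deviation $\Delta$? (Q2) Which way of merging attains this accuracy?

We answer both for systems in which the executed action differs from the commanded one by unobserved Gaussian noise of known scale $\nu$. Rewards are bounded, and nothing else is assumed about the environment. With discount factor $\gamma$, define $D$ and $q>1$ by
\begin{equation}
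D=\frac{\Delta^2}{2\sigma^2\log(1/\gamma)},\qquad q+\frac1q=2+\frac{2\nu^2}{\sigma^2},
\label{eq-Dq}
\end{equation}
and put
\begin{equation}
\alpha_*(D)=\frac12\quad(D\le1),\qquad
\alpha_*(D)=\frac{1}{2\log q}\,\log\frac{D+q}{D+1/q}\quad(D>1).
\label{eq-alpha}
\end{equation}
This solves the equation in the abstract, with $\Omega=\log q$.

Regarding Q1, consider the target policy smoothed at the exploration scale. We prove that $\epsilon^{-1/\alpha_*(D)}$ trajectories are necessary and sufficient, up to logarithmic factors, to estimate its gradient within $\epsilon$ in the worst case (Proposition \ref{p-main}). The same exponent governs the selection of a near-best smoothed policy from a finite class (Proposition \ref{p-train}). For the unsmoothed DPG, our upper and lower bounds on the sample complexity exponent both equal
\begin{equation}
\frac{2\log(2\nu^2/\sigma^2)}{\log\big(1+4\nu^2\log(1/\gamma)/\Delta^2\big)}+O\big(\sigma^2\log(1/\sigma)\big)
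\label{eq-small}
\end{equation}
as $\sigma\to0$ with the other parameters fixed (Proposition \ref{p-plain}).

Regarding Q2, the optimal estimator merges a family of estimations indexed by a circle in the complex plane. Cancellation among them is essential. Critic-free estimators with nonnegative weights, such as clipped importance sampling and its interpolations with uncorrected replay, need at least $\epsilon^{-D+o(1)}$ trajectories (Proposition \ref{p-pos}). Merging thus lowers the \emph{exponent} from order $1/\sigma^2$ to order $\log(1/\sigma)$. Noise that the agent neither chooses nor observes does much of the work of exploration.

\section{Related Work}

Per-decision importance sampling \cite{precup} is the basic critic-free off-policy method. Importance sampling needs a sample size that is roughly exponential in a KL-divergence \cite{cd}, and $D$ is the per-step KL-divergence times the effective horizon. The usual remedies truncate the weights \cite{ionides,retrace} or form convex combinations of estimators \cite{magic,ipg,chen}. Weight variance remains a central issue in recent policy gradient theory \cite{cesani}. Expansions in the policy difference \cite{tang,farias} provide signed corrections of finite order. Marginalized weights \cite{saito} exploit a random variable that mediates the effect of the action, but they require it to be observed.

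The closest minimax result we know is due to Hu and Wager \cite{hw}. They find the exact exponent for off-policy evaluation in partially observed processes with finitely many actions, in terms of a mixing time and a bound on the policy ratio. Nonnegative weights are optimal in their setting. For deterministic policies, Kallus and Uehara \cite{ku} obtain horizon-independent rates in finite-horizon problems. They assume behavior densities bounded below, bounded state density ratios, and sufficiently accurate estimates of these ratios and of the critic. Montenegro et al.\ \cite{mont} bound the loss from switching off exploration noise after training. We are not aware of an earlier minimax analysis of the benefit of unobserved actuator noise.

Our tools have precedents elsewhere. Complex analysis gives polynomial rates, and sharp exponents, in population recovery \cite{ms,psw}. Our upper bound combines an analytic family in the spirit of Stein \cite{stein} with a contour formula of Carleman type \cite{aiz}. Our hard instances use the Hermite functions that diagonalize a Gaussian kernel under a Gaussian measure \cite{zhu}. They hide a latent state behind a large observation space, as in \cite{sekhari}.

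\section{Preliminaries}

\subsection{Markov Decision Process with Actuator Noise}

Fix $m\ge1$, $\gamma\in(0,1)$ and $\sigma,\nu,\Delta>0$. At time $t$ an agent observes a state $s_t$ in a standard Borel space and commands an action $a_t\in\mathbb R^m$. The environment draws
\begin{equation}
(r_t,s_{t+1})\sim\Pr(\cdot\mid s_t,\;a_t+\nu z_t),\qquad z_t\sim\mathcal N(0,I),\qquad |r_t|\le1 .
\label{eq-model}
\end{equation}
The $z_t$ are independent and unobserved. The kernel $\Pr$ and the initial distribution are unknown and arbitrary. In particular, $\Pr$ may be deterministic and discontinuous.

Extra noise can be absorbed into $\Pr$, so $\nu$ need only be a lower bound on the true noise scale. For the same reason, (\ref{eq-model}) includes every control-affine system $s'=F(s)+G(s)a+\mathcal N(0,\Sigma(s))$ with $\Sigma(s)\succeq\nu^2G(s)G(s)^\top$ and a bounded reward depending on $(s,s')$.

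The policy $\pi_\theta(s)$ is continuously differentiable in $\theta$, and $\nabla_\theta\pi_\theta(s)$ has operator norm at most 1. Let $J_\mu(\pi)=\E\sum_t\gamma^tr_t$ when the agent commands $a_t\sim\mathcal N(\pi(s_t),\mu^2I)$. We study the \emph{plain DPG} $\nabla_\theta J_0(\pi_\theta)$ and the \emph{smoothed DPG} $\nabla_\theta J_\sigma(\pi_\theta)$. Apart from clipping, $J_\sigma$ is the return evaluated by TD3 when its target smoothing and exploration scales agree, as they do in \cite{chen}.

\subsection{Replay Buffer and Minimax Error}

The ERB holds $n\ge2$ trajectories, which are not filtered by their returns. In trajectory $i$,
\[
a_t=\beta_i(s_t)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\ \text{independently}.
\]
The policy $\beta_i$ may depend on earlier trajectories. The target parameter $\theta$ is fixed, and
\[
\|\pi_\theta(s)-\beta_i(s)\|_2\le\Delta\quad\text{for all }s\text{ and }i .
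\]
An estimator sees the states, commanded actions and rewards. It knows the policies and $(\gamma,\sigma,\nu,\Delta)$. The minimax error is
\[
\mathcal R_n^\mu=\inf_{\hat G}\ \sup\ \big(\E\|\hat G-\nabla_\theta J_\mu(\pi_\theta)\|_2^2\big)^{1/2},
\]
where the supremum runs over all environments and policies described above. Positive constants $c,C$ may depend on $(m,\gamma,\sigma,\nu,\Delta)$ and on the chosen exponent $\alpha$. They never depend on $n$, the state space or the dimension of $\theta$.

\section{Merge Policy Gradient Estimations with Complex Coefficients}

We first construct a family of estimations, then merge them, and finally state the guarantees.

\subsection{Estimate Policy Gradient}

For $\RE v>0$ and $x\in\mathbb C^m$, let $\varphi_v(x)=(2\pi v)^{-m/2}\exp(-x^\top x/(2v))$, with the principal branch and no conjugation. Fix $\alpha\in(0,1/2]$, with $\alpha<1/2$ if $\mu=0$. Put
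\[
A=q^{1-\alpha},\qquad B=A-A^{-1},\qquad R_+=q^{1/2-\alpha},\qquad R_-=q^{-\alpha}.
\]
For complex $\zeta\ne0$ define
\begin{equation}
\lambda(\zeta)=\frac{A/\zeta-\zeta/A}{B},\qquad
\psi(\zeta)=\frac{R_+^2\zeta^{-2}+R_+^{-2}\zeta^{2}-R_+^2-R_+^{-2}}{2B^2}.
\label{eq-family}
\end{equation}
Set $v(\zeta)=1$ for the smoothed DPG and $v(\zeta)=1-\zeta^{-2}$ for the plain DPG.

Along trajectory $i$, let $h_t=(\pi_\theta(s_t)-\beta_i(s_t))/\sigma$. For $|\zeta|=R_+$ define a weight and a score,
\begin{equation}
w_t=e^{\psi\|h_t\|^2}\frac{\varphi_v(\xi_t-\lambda h_t)}{\varphi_1(\xi_t)},\qquad
S_t=\nabla_\theta\pi_\theta(s_t)\frac{\xi_t-\lambda h_t}{\sigma v}.
\label{eq-w}
\end{equation}
With $T_n=\lceil\log n/\log(1/\gamma)\rceil$, the estimation indexed by $\zeta$ is
\begin{equation}
g_i(\zeta)=\sum_{T<T_n}\gamma^Tr_T\Big(\prod_{t=0}^Tw_t\Big)\sum_{l=0}^TS_l .
\label{eq-g}
\end{equation}
The number $\lambda$ is the fraction of the policy deviation that is corrected. When $v=1$ and $\psi=0$, the choice $\lambda=0$ is uncorrected replay and $\lambda=1$ is full importance sampling.

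\subsection{Merge Policy Gradient}

For $\alpha<1/2$, let $M=\lceil\log n/\log q\rceil$ and draw $\zeta_1,\dots,\zeta_n$ independently and uniformly from the circle $|\zeta|=R_+$. The merged estimator is
\begin{equation}
\hat G=\RE\,\frac1n\sum_{i=1}^n\frac{\zeta_i^{M+1}}{\zeta_i-1}\,g_i(\zeta_i).
\label{eq-merge}
\end{equation}
For $\alpha=1/2$ we use ordinary importance sampling, $\hat G=n^{-1}\sum_ig_i(1)$. Appendix A gives pseudo code.

The construction uses two circles. On the outer circle $|\zeta|=R_+$, each $g_i(\zeta)$ has small variance but is biased. Its mean extends holomorphically inwards and equals the desired truncated gradient at $\zeta=1$. On the inner circle $|\zeta|=R_-$, the mean is still small, because actuator noise averages out the oscillating weights. By Cauchy's formula, (\ref{eq-merge}) inherits its variance from the outer circle and its bias from the inner one.

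\subsection{Theoretical Analysis}

Our main result identifies the minimax rate for all parameter values. The upper bound is proved in Appendix B and the lower bound in Appendix C.

\begin{proposition}\label{p-main}
In the setting of Section 3, let $\alpha=\alpha_*(D)$. For every $n\ge2$,
\[
\frac{c\,n^{-\alpha}}{\log n}\ \le\ \mathcal R_n^\sigma\ \le\ C\,n^{-\alpha}\log^2n .
\]
The estimator of Subsection 4.2 attains the upper bound. The lower bound already holds for finite state spaces, of size depending on $n$, and a single behavior policy.
\end{proposition}

The lower bound covers every estimator, including those that fit a critic or a model to the ERB. The upper bound is explicit; see (\ref{eq-explicit}) and (\ref{eq-L}).

Proposition \ref{p-main} also says how much policy consolidation is needed. A rate $n^{-\alpha}$ with $0<\alpha\le1/2$ is attainable up to logarithms if and only if
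\begin{equation}
\Delta^2\le2\sigma^2\log(1/\gamma)\,\frac{\sinh((1-\alpha)\Omega)}{\sinh(\alpha\Omega)} .
\label{eq-radius}
\end{equation}
At $\alpha=1/2$ this radius does not depend on $\nu$. For fixed $\alpha<1/2$ and small $\sigma/\nu$, it has order $\sqrt{\log(1/\gamma)}\,\sigma^{2\alpha}\nu^{1-2\alpha}$, which can be arbitrarily many times $\sigma$.

Estimating the plain DPG also requires removing the effect of the exploration noise. The next result, proved in Appendices C and D, shows that this adds little when $\sigma$ is small. Write
\[
\Lambda(\alpha)=\frac{\sinh(\alpha\Omega)}{2\sinh((1-\alpha)\Omega)} .
\]

\begin{proposition}\label{p-plain}
In the setting of Section 3, $\mathcal R_n^0\ge c\,n^{-\alpha_*(D-1)}/\log n$. Conversely, suppose that $\alpha\in(0,1/2)$ satisfies
\begin{equation}
\eta:=q^{2\alpha-1}\le\frac14,\qquad
\Lambda(\alpha)\frac{\Delta^2}{\sigma^2}+16\eta^2\Big(m+\frac{\Delta^2}{\sigma^2}\Big)\le\log\frac1\gamma .
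\label{eq-cond}
\end{equation}
Then (\ref{eq-merge}) gives $\mathcal R_n^0\le Cn^{-\alpha}\log^2n$. For fixed $(m,\gamma,\nu,\Delta)$ there is a constant $K$ such that $\alpha=\alpha_*(D+K)$ satisfies (\ref{eq-cond}) for all sufficiently small $\sigma$. Both $1/\alpha_*(D-1)$ and $1/\alpha_*(D+K)$ have the expansion (\ref{eq-small}).
\end{proposition}

We next compare with nonnegative reweighting. Consider estimators of the form
\begin{equation}
\frac1n\sum_{i=1}^n\sum_{T\ge0}\gamma^Tr_TW_T\sum_{l=0}^T\nabla_\theta\pi_\theta(s_l)\frac{\xi_l-h_l}{\sigma},
\label{eq-pos}
\end{equation}
where $W_T\ge0$ is any function of $n$ and of that trajectory's $(\xi_t,h_t)_{t\le T}$. This class contains full, clipped, tempered and partial-history importance weights, as well as $W_T=1$. It is closed under interpolation merging, that is, under convex combinations.

\begin{proposition}\label{p-pos}
Suppose that an estimator of the form (\ref{eq-pos}) has root mean squared error at most $\epsilon$ for the smoothed DPG on every instance of Section 3. If $\epsilon$ is sufficiently small, then
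\[
\log n\ge D\log(1/\epsilon)-C\sqrt{\log(1/\epsilon)} .
\]
\end{proposition}

Finally, one ERB can serve many policies at once, so the policy may be chosen after seeing the data. Appendix E proves Propositions \ref{p-pos} and \ref{p-train}.

\begin{proposition}\label{p-train}
In the setting of Section 3, let $\Pi$ be a fixed finite class of policies, each within $\Delta$ of every $\beta_i$. Let $\alpha=\alpha_*(D)$ and $\delta\in(0,1)$, and suppose that $n'=\lfloor n/\lceil8\log(|\Pi|/\delta)\rceil\rfloor\ge2$. One can select $\hat\pi\in\Pi$ from the ERB so that, with probability at least $1-\delta$,
\[
J_\sigma(\hat\pi)\ge\max_{\pi\in\Pi}J_\sigma(\pi)-C(n')^{-\alpha}\log^2n' .
\]
Even for $|\Pi|=2$, every selection rule loses at least $cn^{-\alpha}/\log n$ with probability at least $1/4$ on some instance.
\end{proposition}

\section{Numerical Comparison}

The table evaluates the sample complexity exponents for the smoothed DPG at $\gamma=0.99$, $\nu=0.5$ and $\Delta=0.03$. The entries come from (\ref{eq-Dq}) and (\ref{eq-alpha}). We have not run learning experiments.

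\begin{center}
\begin{tabular}{lcccc}
\toprule
Exploration scale $\sigma$ & 0.1 & 0.05 & 0.02 & 0.01\\
\midrule
Lower bound $D$ for estimators (\ref{eq-pos}) & 4.5 & 17.9 & 112 & 448\\
Minimax exponent $1/\alpha_*(D)$ & 3.1 & 4.2 & 5.7 & 6.8\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Under Gaussian actuator noise, we found the minimax exponent for estimating a smoothed DPG from a replay buffer, together with a merging rule that attains it. For the plain DPG, the exponent is determined as the exploration noise tends to zero. Its exact value at a fixed noise level is left open. Our analysis does not cover non-Gaussian actuator noise or buffers selected by return, such as the elite ERB of \cite{chen}. Additional structure on the state space may permit faster rates.

\section*{Appendix A}

The following procedure computes (\ref{eq-merge}). Like per-decision importance sampling, it makes one pass over each trajectory.

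\begin{enumerate}
\item Set $G\leftarrow0$.
\item For each trajectory $i=1,\dots,n$:
\begin{enumerate}
\item Draw $\zeta$ uniformly from $|\zeta|=R_+$ and compute $\lambda,\psi,v$.
\item Set $W\leftarrow\zeta^{M+1}/(\zeta-1)$ and $S\leftarrow0$.
\item For $t=0,\dots,T_n-1$, compute (\ref{eq-w}) and update $W\leftarrow Ww_t$, $S\leftarrow S+S_t$, $G\leftarrow G+\gamma^tr_t\RE(WS)$.
\end{enumerate}
\item Return $G/n$.
\end{enumerate}

\section*{Appendix B}

The upper bound in Proposition \ref{p-main} rests on three lemmas. From now on, write
\[
u=1+\nu^2/\sigma^2=(q+1/q)/2 .
\]

\begin{lemma}\label{l-gauss}
Let $b\in\mathbb C^m$. If $\RE v>0$, then
\begin{equation}
\int|\varphi_v(x-b)|\,dx=\Big(\frac{|v|}{\RE v}\Big)^{m/2}\exp\frac{\|\IM b\|^2}{2\RE v}.
\label{eq-L1}
\end{equation}
If $v=1+\kappa$ with $|\kappa|<1$, then
\begin{equation}
\int\frac{|\varphi_v(x-b)|^2}{\varphi_1(x)}\,dx=(1-|\kappa|^2)^{-m/2}\exp\frac{\|b\|^2+\RE(\bar\kappa\,b^\top b)}{1-|\kappa|^2}.
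\label{eq-L2}
\end{equation}
Each integrand is a multiple of a real Gaussian density whose parameters depend continuously on $(b,v)$.
\end{lemma}

{\bf Proof}: Both integrals factor over coordinates, so take $m=1$. Write $v=v_1+iv_2$ and $b=b_1+ib_2$. Then
\[
\RE\frac{(x-b)^2}{v}=\frac{v_1}{|v|^2}\Big(x-b_1-\frac{v_2b_2}{v_1}\Big)^2-\frac{b_2^2}{v_1},
\]
which gives (\ref{eq-L1}). For $|\kappa|,|\kappa'|<1$, completing the square gives
\[
\int\frac{\varphi_{1+\kappa}(x-b)\varphi_{1+\kappa'}(x-b')}{\varphi_1(x)}\,dx=(1-\kappa\kappa')^{-1/2}\exp\frac{2bb'+\kappa'b^2+\kappa b'^2}{2(1-\kappa\kappa')}.
\]
This integral converges because $1/(1+\kappa)$ and $1/(1+\kappa')$ have real parts greater than $1/2$. Taking $\kappa'=\bar\kappa$ and $b'=\bar b$ gives (\ref{eq-L2}). \QEDB

\begin{lemma}\label{l-circle}
With $\Lambda=\Lambda(\alpha)$,
\[
\frac{|\lambda|^2}{2}+\RE\psi=\Lambda\ \text{ on }|\zeta|=R_+,\qquad
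\frac{(\IM\lambda)^2}{2u}+\RE\psi=\Lambda\ \text{ on }|\zeta|=R_- .
\]
Moreover, $|\lambda|^2\le(2u+2)/B^2$ on the outer circle and $|\IM\lambda|\le2u/B$ on the inner circle.
\end{lemma}

{\bf Proof}: Put $X=R_+^2+R_+^{-2}$. At $\zeta=R_+e^{i\vartheta}$ we have $A/\zeta=\sqrt q\,e^{-i\vartheta}$, so
\[
|\lambda|^2=\frac{2u-2\cos2\vartheta}{B^2},\qquad\RE\psi=\frac{2\cos2\vartheta-X}{2B^2}.
\]
At $\zeta=R_-e^{i\vartheta}$ we have $A/\zeta=qe^{-i\vartheta}$ and $R_+^2/\zeta^2=qe^{-2i\vartheta}$, so
\[
\IM\lambda=-\frac{2u\sin\vartheta}{B},\qquad\RE\psi=\frac{2u\cos2\vartheta-X}{2B^2}.
\]
Both expressions in the lemma therefore equal $(2u-X)/(2B^2)$. Since $2u-X=B(q^\alpha-q^{-\alpha})$, this is $\Lambda$. \QEDB

The environment acts on the executed action $\beta_i(s_t)+\sigma y_t$, where
\[
y_t=\xi_t+(\nu/\sigma)z_t\sim\mathcal N(0,uI).
\]
For the analysis, put $\tilde v=v+u-1$ and define
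\[
\tilde w_t=e^{\psi\|h_t\|^2}\frac{\varphi_{\tilde v}(y_t-\lambda h_t)}{\varphi_u(y_t)},\qquad
\tilde S_t=\nabla_\theta\pi_\theta(s_t)\frac{y_t-\lambda h_t}{\sigma\tilde v}.
\]
Let $\E_t$ denote expectation given everything up to and including $s_t$.

\begin{lemma}\label{l-merge}
Let $\alpha<1/2$ and suppose that $\RE\tilde v>0$ on $R_-\le|\zeta|\le R_+$. Suppose also that, for some $L$,
\begin{equation}
\begin{aligned}
\E_t|w_t|^2&\le\gamma^{-2},&\E_t|w_t|^2\|S_t\|^2&\le\gamma^{-2}L^2&&\text{on }|\zeta|=R_+,\\
\E_t|\tilde w_t|&\le\gamma^{-1},&\E_t|\tilde w_t|\|\tilde S_t\|&\le\gamma^{-1}L&&\text{on }|\zeta|=R_- .
\end{aligned}
\label{eq-moments}
\end{equation}
Then the root mean squared error of (\ref{eq-merge}) is at most
\begin{equation}
\frac{LT_n^2}{\gamma}\Big(\frac{R_+^2}{R_+-1}+\frac1{1-R_-}\Big)n^{-\alpha}+\frac{\sqrt m\,(T_n+1)}{\nu(1-\gamma)^2n}.
\label{eq-explicit}
\end{equation}
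\end{lemma}

{\bf Proof}: Condition on the trajectories before $i$. Let $\tilde g(\zeta)$ be (\ref{eq-g}) with $\tilde w_t,\tilde S_t$ in place of $w_t,S_t$, and put $F(\zeta)=\E\tilde g(\zeta)$.

\emph{The mean on the outer circle.} Given all states, rewards and $y_t$, the $\xi_t$ are independent with densities $\varphi_1(\xi)\varphi_{u-1}(y_t-\xi)/\varphi_u(y_t)$. The identity
\[
\int\varphi_v(\xi-b)\varphi_{u-1}(y-\xi)\,d\xi=\varphi_{\tilde v}(y-b)
\]
and its derivative in $b$ show that $w_t$ and $w_tS_t$ have conditional means $\tilde w_t$ and $\tilde w_t\tilde S_t$. Hence $\E g_i(\zeta)=F(\zeta)$ for $|\zeta|=R_+$.

\emph{Holomorphy.} By Lemma \ref{l-gauss} and successive conditioning, $\E\|\tilde g(\zeta)\|$ is locally bounded on the open set $\{\zeta\ne0:\RE\tilde v>0\}$. For each trajectory, $\tilde g$ is holomorphic there. Its supremum over a small disc is at most a constant times the integral of its norm over a larger disc, and is therefore integrable. Thus $F$ is holomorphic on a neighborhood of the closed annulus.

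\emph{The value at $\zeta=1$.} Here $\lambda=1$, $\psi=0$ and $\tilde v=(\mu^2+\nu^2)/\sigma^2$. So $\tilde w_t$ is the likelihood ratio of the executed action under the target and behavior policies, and $\tilde S_t$ is its score in $\theta$. The likelihood ratio formula gives
\[
F(1)=\sum_{T<T_n}\gamma^T\nabla_\theta\E_{\mathrm{target}}[r_T].
\]
It also gives $\|\nabla_\theta\E_{\mathrm{target}}[r_T]\|\le(T+1)\sqrt m/\nu$ for every $\theta$. Since $\gamma^{T_n}\le1/n$, the last term of (\ref{eq-explicit}) bounds $\|F(1)-\nabla_\theta J_\mu\|$.

\emph{Bias and variance.} The sum (\ref{eq-g}) has at most $T_n^2$ terms $(T,l)$. Applying (\ref{eq-moments}) backwards in time bounds each term by $\gamma^T\gamma^{-(T+1)}L$ in the relevant norm. Therefore
\[
(\E\|g_i(\zeta)\|^2)^{1/2}\le LT_n^2/\gamma\ \text{ on }|\zeta|=R_+,\qquad
\|F(\zeta)\|\le LT_n^2/\gamma\ \text{ on }|\zeta|=R_- .
\]
By the residue theorem, the $i$-th summand of (\ref{eq-merge}) has conditional mean
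\[
\frac1{2\pi i}\oint_{|\zeta|=R_+}\frac{\zeta^MF(\zeta)}{\zeta-1}d\zeta
=F(1)+\frac1{2\pi i}\oint_{|\zeta|=R_-}\frac{\zeta^MF(\zeta)}{\zeta-1}d\zeta .
\]
As $R_-^M\le n^{-\alpha}$, the last term has norm at most $(LT_n^2/\gamma)\,n^{-\alpha}/(1-R_-)$.

On the outer circle, the coefficient in (\ref{eq-merge}) has modulus at most $R_+^2n^{1/2-\alpha}/(R_+-1)$. The conditionally centered summands are martingale differences. Their average therefore has $L^2$ norm at most $(LT_n^2/\gamma)R_+^2n^{-\alpha}/(R_+-1)$. Adding the three errors gives (\ref{eq-explicit}), because taking a real part cannot increase the error. \QEDB

{\bf Proof of the upper bound in Proposition \ref{p-main}}: Here $v=1$ and $\tilde v=u$. The choice $\alpha=\alpha_*(D)$ gives $\Lambda=1/(2\max\{1,D\})$, so $\Lambda\|h_t\|^2\le\log(1/\gamma)$. By Lemmas \ref{l-gauss} and \ref{l-circle}, on the outer and inner circle respectively,
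\[
\E_t|w_t|^2=e^{2\Lambda\|h_t\|^2}\le\gamma^{-2},\qquad\E_t|\tilde w_t|=e^{\Lambda\|h_t\|^2}\le\gamma^{-1}.
\]

It remains to bound the scores. Tilting by $|w_t|^2$ makes $\xi_t\sim\mathcal N(2\RE\lambda\,h_t,I)$, so $\|\xi_t-\lambda h_t\|^2$ has tilted mean $m+|\lambda|^2\|h_t\|^2$. Tilting by $|\tilde w_t|$ makes $y_t\sim\mathcal N(\RE\lambda\,h_t,uI)$, so $\|y_t-\lambda h_t\|^2/u^2$ has tilted mean at most $m+4\|h_t\|^2/B^2$. Since $B^2\ge2u-2$, both means are at most $m+\frac{u+1}{u-1}\|h_t\|^2$. Hence (\ref{eq-moments}) holds with
\begin{equation}
L=\sigma^{-1}\big(m+\Delta^2/\sigma^2+2\Delta^2/\nu^2\big)^{1/2}.
\label{eq-L}
\end{equation}

For $D>1$, Lemma \ref{l-merge} now gives the claim. For $D\le1$, the point $\zeta=1$ lies on the outer circle. Then $g_i(1)$ has conditional mean $F(1)$ and $L^2$ norm at most $LT_n^2/\gamma$. So (\ref{eq-explicit}) holds with the bracket replaced by 1. \QEDB

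\section*{Appendix C}

This appendix establishes the lower bounds in Propositions \ref{p-main} and \ref{p-plain}. We first find a bounded function that is nearly invisible under the behavior policy but much larger under the target. Here $\varphi_\tau$ is the one-dimensional Gaussian density. Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$, and put
\[
k=\frac{4q}{q^2-1},\qquad f_j(y)=e^{-ky^2/4}\,\frac{\mathrm{He}_j(\sqrt k\,y)}{\sqrt{j!}} .
\]
Indritz's inequality \cite{indritz} states that $|\mathrm{He}_j(x)|\le\sqrt{j!}\,e^{x^2/4}$ for real $x$. Hence $|f_j|\le1$.

\begin{lemma}\label{l-hermite}
(i) For $Z\sim\mathcal N(0,1)$, we have $\E[(f_j*\varphi_{u-1})(Z)^2]=C_1q^{-j}$, with $C_1$ independent of $j$.

(ii) Let $(\tau,D')$ be either $(u,D)$ or $(u-1,D-1)$, and suppose $D'>1$. For every even $j\ge2$ there is $H\in\mathbb R$ such that
\[
e^{-H^2/(2D)}\,|(f_j*\varphi_\tau)(H)|\ge c\,q^{-j\alpha_*(D')}/j .
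\]
\end{lemma}

{\bf Proof}: For $\tau,p>0$ define
\[
d=1+\frac{k\tau}2,\qquad P=\frac{1}{d(1+2pd/k)},\qquad Q=\frac2d-1,\qquad
I_j=\int(f_j*\varphi_\tau)(y)^2e^{-py^2}dy .
\]
The generating function of the $f_j$ is $\sum_jf_j(y)x^j/\sqrt{j!}=\exp(-ky^2/4+\sqrt k\,yx-x^2/2)$. Convolving it with $\varphi_\tau$ gives
\[
\sum_j(f_j*\varphi_\tau)(y)\frac{x^j}{\sqrt{j!}}=d^{-1/2}\exp\Big(-\frac{ky^2}{4d}+\frac{\sqrt k\,yx}{d}-\frac{Qx^2}2\Big).
\]
Multiply the expressions at $x$ and $x'$ and integrate against $e^{-py^2}$. These interchanges are valid because $|f_j|\le1$. The result is $I_0\exp\big(Pxx'+(P-Q)(x^2+x'^2)/2\big)$. Comparing coefficients of $(xx')^j$ yields
\begin{equation}
I_j=I_0\sum_{0\le l\le j/2}\binom j{2l}\binom{2l}l4^{-l}\,P^{j-2l}(P-Q)^{2l}.
\label{eq-Ij}
\end{equation}

For $\tau=u-1$ we have $d=2q/(q+1)$, $2d/k=q-1$ and $Q=1/q$. Taking $p=1/2$ gives $P=Q=1/q$, which proves (i).

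For $\tau=u$ we have $d=2q^2/(q^2-1)$, $2d/k=q$ and $Q=-1/q^2$. Now take $p=1/D$. In both cases of (ii), substitution gives
\[
2P-Q=\frac{D'+1/q}{D'+q}=q^{-2\alpha_*(D')}.
\]
All terms of (\ref{eq-Ij}) are nonnegative, and $\binom{2l}l4^{-l}\ge1/(j+1)$. For even $j$ it follows that
\[
I_j\ge I_0\frac{(2P-Q)^j+Q^j}{2(j+1)}\ge\frac{I_0\,q^{-2j\alpha_*(D')}}{2(j+1)} .
\]
Since $|f_j*\varphi_\tau|\le1$, the region $|y|>C\sqrt j$ contributes at most half of this bound when $C$ is large. So at some point $H$ the integrand of $I_j$ is at least $cj^{-3/2}q^{-2j\alpha_*(D')}$. Taking square roots proves (ii). \QEDB

{\bf Proof of the lower bounds}: Take $(\tau,D')=(u,D)$ for the smoothed DPG and $(\tau,D')=(u-1,D-1)$ for the plain DPG. In both cases $\tau=(\mu^2+\nu^2)/\sigma^2$. Write $\alpha=\alpha_*(D')$ and suppose first that $D'>1$.

\emph{Two reward laws.} Let $j\ge2$ be the smallest even integer with $C_1q^{-j}\le1/(16n)$. Then $q^j\le Cn$. Take $H$ from Lemma \ref{l-hermite} and put $T=\lceil H^2\sigma^2/\Delta^2\rceil+2$, so that $\gamma^T\ge\gamma^3e^{-H^2/(2D)}$. Choose a unit vector $b\in\mathbb R^T$ with $\sum_tb_t=H\sigma/\Delta$. This is possible because $T\ge2$ and $|H|\sigma/\Delta\le\sqrt T$.

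Let $\beta_i\equiv0$. Let $\pi_\theta=\theta\mathbf e_1$ at a fixed initial state and $\pi_\theta=\Delta\mathbf e_1$ elsewhere, and take $\theta=0$. Below, $y_t$ and $\xi_t$ denote first coordinates. The only nonzero reward is $r_T\in\{-1,1\}$. Given the executed actions, its mean is $+\Phi$ under one hypothesis and $-\Phi$ under the other, where
\[
\Phi=\sgn(y_0)\,f_j\Big(\sum_{t=1}^Tb_ty_t\Big).
\]

Under the target policy, $y_0\sim\mathcal N(\theta/\sigma,\tau)$ and, independently, $\sum_tb_ty_t\sim\mathcal N(H,\tau)$. The two gradients are thus $\pm G$, with
\begin{equation}
|G|=c_0\gamma^T|(f_j*\varphi_\tau)(H)|\ge\frac{cn^{-\alpha}}{\log n},\qquad c_0=\frac{2\varphi_\tau(0)}{\sigma}.
\label{eq-gap}
\end{equation}
Under the behavior policy, let $U$ be the conditional mean of $\Phi$ given the commanded actions. Since $\sum_tb_t\xi_t\sim\mathcal N(0,1)$, Lemma \ref{l-hermite}(i) gives $\E U^2\le1/(16n)$.

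Now round each $y_t$ inside $\Phi$ to a finite symmetric grid. As the grid becomes finer and wider, the rounded function converges boundedly to $\Phi$ almost everywhere. The gradient is the integral of this function against a fixed integrable function. We may therefore fix a grid for which (\ref{eq-gap}) holds with a smaller $c$ and $\E U^2\le1/(8n)$.

Consider the \emph{reduced data}, consisting of commanded actions and rewards only. For one trajectory, the Hellinger affinity between the hypotheses is $\E\sqrt{1-U^2}\ge1-1/(8n)$. For $n$ trajectories it is at least $7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<0.49$.

\emph{Uninformative Markov states.} Encode the rounded history $(y_0,\dots,y_{t-1})$ as an element $\ell_t$ of a sufficiently large finite cyclic group. Fix maps $\chi_1,\dots,\chi_T$ from $\{1,\dots,N\}$ to this group. At time $1\le t\le T$, let the state be
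\[
s_t=\big(t,\ X_t,\ \ell_t+\chi_t(X_t)\big),
\]
where $X_t$ is a fresh uniform element of $\{1,\dots,N\}$. The transition kernel recovers $\ell_t$ by subtraction and appends the rounded $y_t$. At time $T$ it emits the reward and moves to an absorbing state. For every choice of the maps, this is a finite environment of the form (\ref{eq-model}) with gradient $\pm G$. The policies do not depend on the maps.

Draw the maps uniformly at random. With probability at least $1-Tn^2/N$, no two trajectories share a label $X_t$ at any time $t$. On this event, the third coordinates of the states are independent and uniform, and independent of the labels and the reduced data. So under either hypothesis, the law of the full ERB is within $Tn^2/N$ in total variation of the law of the reduced data times a fixed distribution.

For large $N$, the two mixture laws $\mathbb P_\pm$ of the ERB are thus within $1/2$ in total variation. Every estimator then satisfies
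\[
\E_+|\hat G-G|+\E_-|\hat G+G|\ge2|G|\big(1-D_{TV}(\mathbb P_+,\mathbb P_-)\big)\ge|G| .
\]
Hence its error is at least $|G|/2$ for some sign and some choice of the maps.

If $D'\le1$, use $T=0$ and $\Phi=\sgn(y_0)/(4\sqrt n)$ instead. Then $\E U^2\le1/(16n)$ and $|G|=c_0/(4\sqrt n)$, and the same argument applies. \QEDB

\section*{Appendix D}

This appendix completes Proposition \ref{p-plain}.

{\bf Proof}: We verify the hypotheses of Lemma \ref{l-merge} for $v=1-\zeta^{-2}$. Since $A^2=q/\eta\ge4$, we have $B^2\ge\frac9{16}A^2$, and so $q/B^2\le2\eta$. Lemma \ref{l-circle} then gives $|\lambda|^2\le8\eta$ on the outer circle and $(\IM\lambda)^2/(2u)\le4\eta$ on the inner circle.

On the outer circle, $|v-1|=\eta$. By (\ref{eq-L2}) and Lemma \ref{l-circle},
\begin{align*}
\tfrac12\log\E_t|w_t|^2&\le-\frac m4\log(1-\eta^2)+\Big(\frac{|\lambda|^2}{2(1-\eta)}+\RE\psi\Big)\|h_t\|^2\\
&\le m\eta^2+(\Lambda+6\eta^2)\|h_t\|^2 .
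\end{align*}

Throughout the annulus, $|\tilde v-u|\le q^{2\alpha}\le2\eta u$. Hence $\RE\tilde v\ge u(1-2\eta)>0$ and $|\tilde v|/\RE\tilde v\le(1-4\eta^2)^{-1/2}$. On the inner circle, (\ref{eq-L1}) and Lemma \ref{l-circle} give
\begin{align*}
\log\E_t|\tilde w_t|&\le-\frac m4\log(1-4\eta^2)+\Big(\frac{(\IM\lambda)^2}{2u(1-2\eta)}+\RE\psi\Big)\|h_t\|^2\\
&\le2m\eta^2+(\Lambda+16\eta^2)\|h_t\|^2 .
\end{align*}

By (\ref{eq-cond}), both bounds are at most $\log(1/\gamma)$. The tilted Gaussian laws in Lemma \ref{l-gauss} have bounded parameters as $\zeta$ ranges over the circles and $\|h_t\|\le\Delta/\sigma$. So the score bounds in (\ref{eq-moments}) hold with a constant $L$, and Lemma \ref{l-merge} gives the upper bound.

Now fix $(m,\gamma,\nu,\Delta)$, let $\sigma\le1$ be small, and take $\alpha=\alpha_*(D+K)$ with $1\le K\le D$. Because $q\ge2\nu^2/\sigma^2$,
\[
\eta=\frac{D+K+q}{q(D+K+1/q)}\le\frac1q+\frac1D=O(\sigma^2).
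\]
The term $16\eta^2(m+\Delta^2/\sigma^2)$ is therefore at most $C'\sigma^2$, with $C'$ independent of $K$ and $\sigma$. On the other hand,
\[
\log\frac1\gamma-\Lambda(\alpha)\frac{\Delta^2}{\sigma^2}=\frac{K\log(1/\gamma)}{D+K}\ge\frac{K\sigma^2\log^2(1/\gamma)}{\Delta^2}.
\]
So a sufficiently large fixed $K$ gives (\ref{eq-cond}) for all small $\sigma$.

Finally, $q=2\nu^2/\sigma^2+O(1)$. For any fixed real $x$, this implies
\[
\frac{D+x+q}{D+x+1/q}=1+\frac{4\nu^2\log(1/\gamma)}{\Delta^2}+O(\sigma^2).
\]
Substituting $x=-1$ and $x=K$ into (\ref{eq-alpha}) gives (\ref{eq-small}). \QEDB

\section*{Appendix E}

{\bf Proof of Proposition \ref{p-pos}}: Use the policies of Appendix C and its constant $c_0$ with $\tau=u$. Let $T$ be the largest integer with $\epsilon\gamma^{-T}\le c_0/4$. For small $\epsilon$ we have $T\ge1$. Put
\[
Y=T^{-1/2}\sum_{t=1}^Ty_t,\qquad Z=T^{-1/2}\sum_{t=1}^T\xi_t,\qquad H=\sqrt T\,\Delta/\sigma .
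\]

For $f:\mathbb R\to[0,1]$, consider the environment whose state stores the executed actions and whose only nonzero reward is $r_T\in\{-1,1\}$, with mean $\sgn(y_0)f(Y)$. Its smoothed DPG is $c_0\gamma^T(f*\varphi_u)(H)$. The estimator (\ref{eq-pos}) has mean $\gamma^T\E[\bar W\,(f*\varphi_{u-1})(Z)]$, where
\[
\bar W=\sigma^{-1}W_T\,\xi_0\,\E[\sgn y_0\mid\xi_0]\ge0 .
\]
We apply the assumed error bound to three choices of $f$.
\begin{itemize}
\item For $f=0$, the mean squared error is $\gamma^{2T}\E[W_T^2\xi_0^2]/(n\sigma^2)$. Hence $(\E\bar W^2)^{1/2}\le c_0\sqrt n/4$.
\item For $f=1$, the bound on the bias gives $\E\bar W\le5c_0/4$.
\item For $f=\mathbf 1_{[H,\infty)}$, it gives $\E[\bar W\,\mathbb P(Y\ge H\mid Z)]\ge c_0/4$.
\end{itemize}

Let $\mathcal E=\{Z\ge H-2\nu/\sigma\}$. Outside $\mathcal E$, $\mathbb P(Y\ge H\mid Z)\le1/10$. The last two bounds therefore imply $\E[\bar W\mathbf 1_{\mathcal E}]\ge c_0/8$. By the first bound and the Cauchy--Schwarz inequality, $n\,\mathbb P(\mathcal E)\ge1/4$. For small $\epsilon$ we have $H\ge2\nu/\sigma$, so
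\[
\log(4n)\ge\tfrac12(H-2\nu/\sigma)^2 .
\]
The claim follows from $H^2/2=TD\log(1/\gamma)=D\log(1/\epsilon)+O(1)$. \QEDB

{\bf Proof of Proposition \ref{p-train}}: Replace $\sum_lS_l$ by 1 in (\ref{eq-g}). In Appendix B, $F(1)$ then becomes the truncated return. The same argument estimates $J_\sigma(\pi)$ from $n'$ consecutive trajectories with root mean squared error at most $\epsilon'=C(n')^{-\alpha}\log^2n'$, conditionally on all earlier trajectories.

Form $N_0=\lceil8\log(|\Pi|/\delta)\rceil$ consecutive blocks of size $n'$, and take the median of the block estimates for each $\pi$. Given the past, each block errs by more than $2\epsilon'$ with probability at most $1/4$. By the Azuma--Hoeffding inequality, the median errs by more than $2\epsilon'$ with probability at most $e^{-N_0/8}\le\delta/|\Pi|$. With probability at least $1-\delta$, the policy with the largest median is therefore within $4\epsilon'$ of the best.

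For the lower bound, use the environments of Appendix C with $\tau=u$. Let $\Pi$ consist of the two policies with $\theta=\pm\Delta$. Their returns are opposite. Their magnitude is given by (\ref{eq-gap}), or by its analogue for $D\le1$, with $c_0$ replaced by $\E\sgn(\Delta/\sigma+\sqrt u\,Z)>0$. The better policy differs between the two hypotheses, and $D_{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Every rule thus selects the worse policy with probability at least $1/4$ on some instance. \QEDB

\end{document}
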